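# Every Positive Target Is Welfare-Optimal: A Short Proof for Parameterized Fair Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ng, Lakshmanan and Xiao allocate a resource among $K$ groups by greedily increasing the welfare $\sum_k y_k^{\alpha_k}$, where $y_k$ is the share of group $k$. Their main theorem says that any vector of positive shares summing to one is the optimum for suitable exponents $\alpha_k\in(0,1)$. Hence the greedy rule for a divisible resource can be steered to any such target.

We give a short, self-contained proof. We fix a common price first and choose each exponent separately, so that each group's welfare net of that price peaks at its target. The same argument shows that the greedy rule for indivisible items misses each target by fewer than $K-1$ items, and reaches positive integer targets exactly. We also show that their bound on the Atkinson inequality fails for two groups and four items, and we prove a replacement for exponents calibrated to proportional shares.

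## 1 Introduction

When scarce items are divided among groups of agents, a planner often wants the share of each group to reflect its size. Public housing in Singapore is a standard example, since each estate limits the fraction of flats held by each ethnic group. Benabbou et al. [2] and Louis et al. [3] treat requirements of this kind as explicit constraints of a matching problem.

Huang et al. [1] move the requirement into the objective. Each group has an *inequality-aversion* exponent $\alpha_k$, and their rule PRA gives each item to the group that gains the most welfare from it. The framework rests on the claim that the exponents can implement any target with positive shares. This is Theorem 2 of [1], together with its consequence for general inequality metrics, Corollary 4.1. We call it the main theorem.

The proof in [1] sorts the shares and fixes the exponent of the largest one. It proves a two-group lemma that depends on this order, and applies the lemma along the list of groups. It then invokes the KKT characterization of the optimum and Edmonds' greedy theorem to identify the output of the divisible rule. Indivisible items require a further argument with an invariant, integral estimates and two counting cases.

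Our proof has two steps.

1. The slope of $y\mapsto y^a$ at the target $x_k$ is $0$ for $a=0$ and $1$ for $a=1$, so it is $1/2$ for some $a=\alpha_k$ in between.
2. Then $y^{\alpha_k}-y/2$ peaks at $x_k$. Subtracting $y/2$ for every group changes neither the ranking of complete allocations nor the greedy choices.

The first step uses the intermediate value theorem on the same function as [1], but its endpoints work for all groups at once. This removes the sorting, the two-group lemma and the induction. The second step is the classical Lagrangian device [9]. It replaces both cited theorems and also handles indivisible items.

The results are as follows.

- We prove the main theorem at full strength, and extend it to exact implementation of positive integer targets on one partition (Sections 3.2 and 4).
- We recall the classical proof that the greedy rule maximizes welfare, with or without caps. It covers Theorems 1 and 4 of [1], and we claim no novelty for it (Section 3.1).
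- We give a counterexample to the Atkinson bound in Theorem 3 of [1], and prove a different bound under the same hypotheses (Section 3.3).

The proofs are in Appendix A. None uses a result of [1].

## 2 Preliminaries

### 2.1 Notation

The agent set $\mathcal N$ consists of nonempty disjoint groups $\mathcal N_1,\dots,\mathcal N_K$, with $K\ge2$. The items form nonempty disjoint partitions $\mathcal M_1,\dots,\mathcal M_L$. An *allocation* is a matrix $\mathbf U$ of nonnegative integers with $\sum_k\mathbf U[k,\ell]\le|\mathcal M_\ell|$ for all $\ell$. Its entries count the items that each group receives from each partition.

As in [1], we assume that every group has enough agents to take the items awarded to it, one item per agent. When working in a single partition, we write $M=|\mathcal M_\ell|$ and $u_k=\mathbf U[k,\ell]$. The simplex of shares is $\Delta=\{\mathbf y\in[0,1]^K:\sum_k y_k=1\}$.

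### 2.2 Problem Definition

**Definition 1 (Welfare).** For $\alpha\in(0,1)^K$,
$$\mathcal W(\mathbf U,\alpha)=\sum_{\ell}\sum_k\left(\frac{\mathbf U[k,\ell]}{|\mathcal M_\ell|}\right)^{\alpha_k}.$$

**Definition 2 (Diversity constraints).** Given $0<\gamma_1\le\gamma_2$, these require in each partition that
$$\gamma_1\frac{|\mathcal N_k|}{|\mathcal N|}\le\frac{u_k}{M}\le\gamma_2\frac{|\mathcal N_k|}{|\mathcal N|}\quad\text{for all }k.$$

**Definition 3 (Atkinson inequality [4]).** For $\beta\in(0,1)$ and $\mathbf b\in\mathbb R_{\ge0}^K$ with mean $\mu>0$,
$$A(\mathbf b,\beta)=1-\frac1\mu\Big(\frac1K\sum_k b_k^{1-\beta}\Big)^{1/(1-\beta)}.$$
The inequality of $\mathbf u$ is this quantity for the per-agent shares $b_k=u_k/(M|\mathcal N_k|)$. It is at most $1$, and rescaling $\mathbf b$ does not change it.

The diversity constraints are not imposed on the algorithm. The problem is to choose $\alpha$ so that maximizing welfare produces a desired allocation.

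## 3 Reaching a Target with Optimal Welfare

### 3.1 Optimal Welfare of the Greedy Rule

In a partition with $M$ items, the *gain* from giving group $k$ its $t$-th item is
$$g_k(t)=(t/M)^{\alpha_k}-((t-1)/M)^{\alpha_k}.$$
Gains are positive, and they decrease in $t$ by concavity. We consider the three rules of [1], each with arbitrary tie-breaking.

- **PRA** starts each partition at $\mathbf u=0$. It then performs $M$ steps, each giving one item to a group that maximizes $g_k(u_k+1)$.
- **APRA** does the same subject to integer caps $u_k\le c_{k,\ell}$. It skips groups that have reached their caps, and stops early if all have.
- **PRA$^c$** is the version of PRA with infinitesimal steps. We define its output as the limit of $\mathbf u/M$ as $M\to\infty$. Appendix A also treats it as a process in continuous time.

**Theorem 1 (classical [5, 6, 7]).** *For every $\alpha\in(0,1)^K$, PRA maximizes $\mathcal W(\cdot,\alpha)$ over all allocations, and APRA maximizes it over all allocations that respect the caps.*

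### 3.2 Choosing $\alpha$

We now state the main theorem. Its proof does not depend on Theorem 1.

**Theorem 2.** *Let $\mathbf x\in(0,1)^K$ satisfy $\sum_kx_k=1$.*

*(a) For every $\lambda\in(0,1)$, for instance $\lambda=1/2$, there is $\alpha\in(0,1)^K$ with*
$$\alpha_kx_k^{\alpha_k-1}=\lambda\quad\text{for all }k.\tag{1}$$

*Moreover, whenever $\alpha\in(0,1)^K$ satisfies (1) for some $\lambda>0$, the following hold.*

*(b) The target $\mathbf x$ is the unique maximizer of $\sum_ky_k^{\alpha_k}$ over $\Delta$.*

*(c) For every $M\ge1$, the output $\mathbf u$ of PRA satisfies $|u_k-Mx_k|<K-1$ for all $k$. If $M\mathbf x$ is an integer vector, then $\mathbf u=M\mathbf x$. The output of PRA$^c$ is $\mathbf x$.*

Part (a) gives Theorem 2 of [1]. Part (b) and the last sentence of (c) are the consequences that [1] draws from it.

**Prescribing one exponent.** In [1], the exponent $\alpha_1\in(0,1)$ of a group with the largest share may be chosen in advance. This freedom is retained. Put $\lambda=\alpha_1x_1^{\alpha_1-1}$ and run the proof of (a) on $[0,\alpha_1]$, the interval used in [1]. This works because $\alpha_1x_k^{\alpha_1-1}\ge\lambda$ when $x_k\le x_1$. Parts (b) and (c) cover the resulting exponents.

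**Computing the exponents.** For $\lambda=1/2$, equation (1) says that $\alpha_k$ is a fixed point of $a\mapsto\frac12x_k^{1-a}$. This map sends $[0,1/2]$ into itself, and its derivative there lies between $0$ and $\frac12\sqrt{x_k}\ln(1/x_k)\le1/e$. Iterating it therefore converges geometrically, for each group separately.

### 3.3 The Gap for Indivisible Items

Take the proportional target $x_k=|\mathcal N_k|/|\mathcal N|$, which has zero Atkinson inequality, and let $\alpha$ satisfy (1). Theorem 3 of [1] asserts that the output of PRA is then no more unequal than a certain *reference allocation*. The reference allocation gives each group $\lfloor Mx_k\rfloor$ items and gives all remaining items to the smallest group. The assertion is false as stated.

**Proposition 1.** *Let $K=2$, $M=4$, $|\mathcal N_1|=11$ and $|\mathcal N_2|=19$. For all sufficiently small $\lambda>0$, and $\alpha\in(0,1)^2$ satisfying (1) for the proportional target, the output of PRA has strictly greater Atkinson inequality than the reference allocation, for every $\beta\in(0,1)$.*

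The argument in [1] relies on the claim that moving a leftover item to a smaller group cannot reduce inequality. In this example the move from $(1,3)$ to $(2,2)$ does reduce it.

The qualitative conclusion of [1], that the loss vanishes as partitions grow, is correct. It follows from Theorem 2(c).

**Theorem 3.** *Let $x_k=|\mathcal N_k|/|\mathcal N|$, and let $\alpha\in(0,1)^K$ satisfy (1) for some $\lambda>0$. For every $\beta\in(0,1)$, the output of PRA on a partition with $M$ items has Atkinson inequality at most*
$$\left(\frac{K-1}{M\min_kx_k}\right)^2.$$

## 4 General Metrics and Supplementary Constraints

Theorem 2 does not depend on how the target was selected. The following is therefore immediate, and is Corollary 4.1 of [1].

**Corollary 1.** *If an inequality metric has a minimizer $\mathbf x^*\in\Delta\cap(0,1)^K$, then PRA$^c$ outputs $\mathbf x^*$ for some $\alpha\in(0,1)^K$.*

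For integer targets, no relaxation is needed.

**Corollary 2.** *Fix one partition with $M$ items, and let $\mathbf v$ be a vector of positive integers with sum $M$. There is $\alpha\in(0,1)^K$ for which PRA outputs $\mathbf v$, as does APRA under any caps that $\mathbf v$ respects.*

The diversity constraints force all entries to be positive. So, if some allocation of all $M$ items satisfies the diversity constraints and the caps, a least unequal such allocation under any metric can be implemented exactly. Here $\alpha$ depends on the share vector $\mathbf v/M$. To implement different share vectors in different partitions, one applies the corollary with a separate $\alpha$ for each, whereas [1] uses a single $\alpha$ throughout.

## 5 Related Work

**Parameterized allocation.** The model, the three rules and the main theorem are due to Huang et al. [1]. Theirs is the only earlier proof of that theorem known to us. Choosing welfare parameters to support a given allocation is an old idea in economics, familiar from Negishi's weights [12]. Echenique et al. [16] study a different target-based approach to diversity, through majorization.

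**Separable concave allocation.** Greedy optimality goes back to Gross [5] and Fox [6]; see Ibaraki and Katoh [7], and Federgruen and Groenevelt [8] for polymatroid constraints. Subtracting a common price to separate the groups is the method of Everett [9]. Patriksson [10] surveys its history in the continuous case. Proximity bounds of order $K$ between integer and continuous optima are known in greater generality [11]. The fact that no group is a full item above its target while another is a full item below also underlies Lemma 4 of [1], where it is derived by integrating marginal gains. We read it off the peaks.

**Apportionment and inequality.** Sequential greedy rules are the divisor methods of apportionment theory [13]. Lauwers and Van Puyenbroeck [14] relate these methods to entropy measures of inequality. Proposition 1 exploits the difference between rounding at the logarithmic mean and rounding at the geometric mean. The calculation in Theorem 3 is the usual proof of the Schweitzer–Kantorovich inequality [15].

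## 6 Conclusion

The main theorem of [1] follows from one application of the intermediate value theorem per group and the subtraction of a common price. The same argument controls the greedy rule for indivisible items. It gives exact implementation of positive integer targets on a partition, and a valid replacement for the Atkinson bound of [1].

## References

[1] K. Huang, Y. Y. Ng, L. V. S. Lakshmanan and X. Xiao. Parameterized fair resource allocation under diversity constraints. *KDD*, 2026. arXiv:2607.26485.

[2] N. Benabbou, M. Chakraborty, X.-V. Ho, J. Sliwinski and Y. Zick. Diversity constraints in public housing allocation. *AAMAS*, 2018.

[3] A. Louis, M. Nasre, P. Nimbhorkar and G. S. Sankar. Online algorithms for matchings with proportional fairness constraints and diversity constraints. *ECAI*, 2023.

[4] A. B. Atkinson. On the measurement of inequality. *Journal of Economic Theory* 2:244–263, 1970.

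[5] O. Gross. *A class of discrete-type minimization problems*. RAND Research Memorandum, 1956.

[6] B. Fox. Discrete optimization via marginal analysis. *Management Science* 13(3):210–216, 1966.

[7] T. Ibaraki and N. Katoh. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.

[8] A. Federgruen and H. Groenevelt. The greedy procedure for resource allocation problems: necessary and sufficient conditions for optimality. *Operations Research* 34(6):909–918, 1986.

[9] H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11(3):399–417, 1963.

[10] M. Patriksson. A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research* 185(1):1–46, 2008.

[11] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* 19(2):390–409, 1994.

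[12] T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica* 12:92–97, 1960.

[13] M. L. Balinski and H. P. Young. *Fair Representation*. Yale University Press, 1982.

[14] L. Lauwers and T. Van Puyenbroeck. *Minimally disproportional representation: generalized entropy and Stolarsky mean-divisor methods of apportionment*. KU Leuven discussion paper, 2008.

[15] L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk* 3:89–185, 1948.

[16] F. Echenique, T. Mekonnen and M. B. Yenmez. Diversity as majorization. arXiv:2608.11497, 2026.

## A Appendix: Formal Proofs

**Proof of Theorem 1.** Welfare is additive over partitions, so fix one. For each group $k$, list the gains $g_k(1)>g_k(2)>\cdots>0$, stopping at index $M$ or at the cap, whichever comes first.

A largest unused entry is always the first unused entry of its list. The greedy rule therefore collects the $M$ largest entries, or all entries if there are fewer. The welfare of any feasible allocation is $\sum_k\sum_{t\le u_k}g_k(t)$, a sum of at most $M$ entries, so it cannot be larger. ∎

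**Proof of Theorem 2.** (a) The continuous function $a\mapsto ax_k^{a-1}$ equals $0$ at $a=0$ and $1$ at $a=1$. Hence it equals $\lambda$ at some $\alpha_k\in(0,1)$.

(b) Put $\varphi_k(y)=y^{\alpha_k}-\lambda y$. Its derivative is strictly decreasing and vanishes at $x_k$, by (1). So $\varphi_k$ rises strictly on $[0,x_k]$ and falls strictly on $[x_k,1]$. On $\Delta$ we have
$$\sum_ky_k^{\alpha_k}=\lambda+\sum_k\varphi_k(y_k),$$
and the $k$-th term is largest exactly at $y_k=x_k$.

(c) Giving group $k$ its $t$-th item changes $\varphi_k$ by $g_k(t)-\lambda/M$. So PRA always chooses a step with the largest change in $\varphi_k$.

Let $d_k=u_k-Mx_k$. Suppose that $d_j\ge1$ and $d_i\le-1$ for some $i,j$. Then the last item given to $j$ lowered $\varphi_j$, while giving it to $i$ would have raised $\varphi_i$. This contradicts the greedy choice.

Thus either all $d_k<1$ or all $d_k>-1$. Since $\sum_kd_k=0$, both cases give $|d_k|<K-1$ for all $k$. If the $d_k$ are integers, they are all nonpositive or all nonnegative, so they vanish. Finally, $|u_k/M-x_k|<(K-1)/M$ shows that $\mathbf u/M\to\mathbf x$. ∎

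**Remark (continuous time).** One may instead model PRA$^c$ as a continuous nondecreasing path $\mathbf y(s)\ge0$, $s\in[0,1]$, with $\sum_ky_k(s)=s$. The greedy condition is that $y_j$ is constant on any interval during which another group has strictly larger marginal welfare $\alpha_ky_k^{\alpha_k-1}$, read as $+\infty$ at $y_k=0$.

Every such path ends at $\mathbf x$. Otherwise $y_i(1)<x_i$ and $y_j(1)>x_j$ for some $i,j$. Once $y_j$ reaches $x_j$, the marginal welfare of $j$ is at most $\lambda$, while that of $i$ exceeds $\lambda$. So $y_j$ stays at $x_j$, a contradiction.

**Proof of Proposition 1.** Here $\mathbf x=(11/30,19/30)$. The floors of $4\mathbf x$ are $(1,2)$, so the reference allocation is $(2,2)$.

Equation (1) reads $\alpha_k=\lambda x_k^{1-\alpha_k}$. As $\lambda\to0$, we therefore have $\alpha_k\to0$ and $\alpha_k/\lambda\to x_k$. Using $y^a=1+a\ln y+O(a^2)$ for fixed $y>0$, we obtain
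$$\frac{\mathcal W((1,3),\alpha)-\mathcal W((2,2),\alpha)}{\lambda}\longrightarrow\frac{11}{30}\ln\frac12+\frac{19}{30}\ln\frac32=\frac1{30}\ln\frac{3^{19}}{2^{30}}.$$
The limit is positive, because $3^{19}=1162261467>1073741824=2^{30}$. By Theorem 1, PRA does not output $(2,2)$ when $\lambda$ is small.

For two groups, the Atkinson inequality increases strictly with the ratio of the larger per-agent share to the smaller. Indeed, we can rescale the shares to $1-s$ and $1+s$, and $(1-s)^{1-\beta}+(1+s)^{1-\beta}$ decreases strictly on $[0,1]$.

The ratio is $19/11$ for $(2,2)$. It is $33/19$ for $(1,3)$, $57/11$ for $(3,1)$, and infinite for $(0,4)$ and $(4,0)$. Since $33\cdot11=363>361=19^2$, each of these four allocations is strictly more unequal than $(2,2)$. ∎

**Proof of Theorem 3.** Put $\delta=(K-1)/(M\min_kx_k)$. We may assume $\delta<1$, since $A\le1$. The numbers $r_k=u_k/(Mx_k)$ are proportional to the per-agent shares, and $|r_k-1|<\delta$ by Theorem 2(c). Hence $r_k>0$, and $(r_k-1)^2\le\delta^2$ rearranges to
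$$r_k+\frac{1-\delta^2}{r_k}\le2.$$

Let $\mu$ and $H$ be the arithmetic and harmonic means of the $r_k$. Averaging over $k$ gives $\mu+(1-\delta^2)/H\le2$, and so
$$(1-\delta^2)\frac{\mu}{H}\le\mu(2-\mu)\le1.$$
The power mean of order $1-\beta$ is at least the harmonic mean. Therefore $A\le1-H/\mu\le\delta^2$. ∎

**Proof of Corollary 2.** Apply Theorem 2 to $\mathbf x=\mathbf v/M$. By (c), PRA outputs $\mathbf v$. By (b), and because every additional item increases welfare, $\mathbf v$ is the unique welfare maximizer among allocations of at most $M$ items. It remains so under any caps that it respects, so APRA outputs it by Theorem 1. ∎
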